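# The Wiring Cost of Neuromorphic Best Response: Sparse Couplings with Any Prescribed Dominant Eigenspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** In neuromorphic decision dynamics, the dominant eigenspace of the action-coupling operator defines the utility that an agent maximizes. We determine how many links between actions are needed to prescribe this eigenspace exactly while keeping a spectral gap. Couplings are symmetric, and self-couplings are not counted. For $m\le K/4$ and $\delta>0$, every $m$-dimensional subspace of $\mathbb R^K$ is the dominant eigenspace of an operator with $(1+\delta)mK+O(m^2)$ links and a relative gap that depends only on $\delta$. With fewer than $m(K-m)$ links, no fixed gap is attainable for all subspaces. Confining the other eigenvalues to $\varepsilon$ times the dominant one in modulus takes $\Theta(\min\{K^2,mK/\varepsilon^2\})$ links in the worst case. On a prescribed graph, for almost every subspace and any fixed relative gap of at most $1/2$, we approximate the sparsest design within a constant factor, at a small loss in gap. Below onset and for small evidence, the sparse networks approximate the projected utility at a rate independent of $K$.

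## I. Introduction

A decision circuit pays for its connections. Each coupling between two headings, sectors or tasks is a synapse on a chip or a message between processors. A circuit that couples all pairs of $K$ actions does not scale.

Sinhmar, Srivastava and Leonard [1] realize best response with nonlinear opinion dynamics [2]. Their utility is the projection of the evidence onto the dominant eigenspace of a coupling operator $A$. They analyze circulant couplings and pose the inverse problem: synthesize $A$ from a desired *decisive subspace*, subject to graph or locality constraints.

Without constraints, the orthogonal projector solves this problem. The difficulty is to be sparse, exact and well conditioned at once. An approximate design generally splits the dominant eigenvalue, which changes the subspace along which decisions first form. A small spectral gap slows the rejection of irrelevant evidence.

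Three bodies of work are close to this problem.

- For a given graph, the best gap is the value of a semidefinite program [3], [4]. This does not say how many links suffice. For the span of the all-ones vector, expander graphs give the answer [5], [6].
- Sparse operators have been designed to approximate a spectrum [7], to preserve initial eigenpairs of a graph Laplacian [8], and to embed a target state [9].
- Entrywise sampling sparsifies general matrices, with logarithmic losses and without preserving eigenvectors [10]. Discrepancy methods avoid such losses for sums of positive semidefinite matrices [11], and they can respect linear constraints [13].

Our pruning argument adapts the walk of Lau, Wang and Zhou [13], which builds on [6], [11], [12]. We add a barrier weighted by the rows of the matrix, and a count that charges asymptotically one entry per constraint. The contributions are as follows.

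1. We show that $m$ links per action is the sharp threshold for realizing all $m$-dimensional subspaces with a gap independent of $K$. For fixed $m$, the surplus needed for relative gap $1/\kappa\le 1/2$ is of order $1/\kappa$ per action (Theorem 2).
2. We determine the worst-case number of links for every gap, up to absolute constants (Theorem 2).
3. We prove an entrywise sparsification theorem for arbitrary symmetric matrices. It has no logarithmic factor and preserves signs and linear constraints (Theorem 1).
4. We give a convex design method for prescribed graphs (Theorem 3). We also show that any architecture with sufficiently large sites realizes an incoherent subspace with the gap it achieves for averaging, up to a constant, if actions can be placed freely (Theorem 4).

Section II formulates the problem, and Section III determines the wiring cost. Section IV treats graph and locality constraints. Section V returns to best response, and Section VI concludes.

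## II. Problem Formulation

### A. Problem Setup

An agent has actions $1,\dots,K$ and receives evidence $b\in\mathbb R^K$. A decisive subspace $E$ of dimension $m$ is given. Let $U\in\mathbb R^{K\times m}$ be an orthonormal basis of $E$, with rows $u_k^\top$. Put $\Psi=UU^\top$ and $\Psi^\perp=I-\Psi$. A *projected best response* is an action maximizing $(\Psi b)_k$.

We use the dynamics of [1] with unit leak,

$$\tau_z\dot z=-z+\tanh(\alpha Az+b).\tag{1}$$

The agent selects an action that maximizes $z_k$.

**Assumption 1.** Throughout, $1\le m\le K/4$.

Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between lines.

### B. Designs and Wiring Cost

A *link* of a symmetric matrix is an unordered pair $k\ne l$ with a nonzero entry. For $\kappa>1$, a *$\kappa$-design* for $E$ is a symmetric matrix $L$ with

$$\Psi^\perp\preceq L\preceq\kappa\Psi^\perp .$$

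Suppose a symmetric $A$ has dominant eigenspace $E$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. Then $(\lambda_1I-A)/(\lambda_1-\lambda_{m+1})$ is a $\kappa$-design exactly when the *relative gap* $(\lambda_1-\lambda_{m+1})/(\lambda_1-\lambda_K)$ is at least $1/\kappa$. Conversely, a $\kappa$-design gives a coupling with the same links:

$$A=I-\frac{2L}{\kappa+1},\qquad AU=U,\qquad \|A-\Psi\|\le\varepsilon:=\frac{\kappa-1}{\kappa+1}.\tag{2}$$

The *wiring cost* $w(K,m,\kappa)$ is the least $w$ such that every $m$-dimensional subspace of $\mathbb R^K$ has a $\kappa$-design with at most $w$ links.

## III. Analysis of Sparse Action Coupling

### A. Pruning under Linear Constraints

For a symmetric $K\times K$ matrix $B$, define

$$r_k=\sum_{l\ne k}|B_{kl}|,\qquad \Lambda(B)=\sum_k r_k^2 .$$

By Cauchy–Schwarz, $\Lambda(B)\le K\|B-sI\|_F^2$ for every scalar $s$. If $B$ has $N$ links and $x\in\mathbb R^N$, let $B(x)$ have entries $x_{\{k,l\}}B_{kl}$ on the links and zeros elsewhere.

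**Lemma 1 (Partial coloring).** Let $\mathcal H\subseteq\mathbb R^N$ be a subspace of codimension at most $q$, and suppose $D=N-q\ge4$. Then some $x\in\mathcal H\cap[-1,1]^N$ has at least $D/2$ coordinates equal to $\pm1$ and satisfies

$$\|B(x)\|\le 68\sqrt{\Lambda(B)N}/D .$$

*Proof.* We may take the diagonal of $B$ to be zero. Write $\Lambda=\Lambda(B)$ and set

$$\beta=\frac{8\sqrt{\Lambda N}}{D},\qquad \lambda=\frac{144\Lambda}{\beta D^2},\qquad \pi_l=\frac1K+\frac1\Lambda\sum_k r_k|B_{kl}| .$$

Let $W=\beta^2\operatorname{diag}(\pi)$, so that $\operatorname{tr}W=2\beta^2$. With $R_\pm=(uI\mp B(x))^{-1}$, define

$$\Phi(x)=\min_{u>\|B(x)\|}\big\{u+\operatorname{tr}WR_++\operatorname{tr}WR_-\big\}.$$

Then $\Phi(0)=4\beta$ and $\Phi(x)\ge\|B(x)\|$.

Fix $x$ and the minimizing $u$, and put $M_\pm=R_\pm WR_\pm$. Stationarity in $u$ gives $\operatorname{tr}M_++\operatorname{tr}M_-=1$. Since $W\succeq\beta^2I/K$,

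$$\|R_\pm\|\le\sqrt K/\beta,\qquad \operatorname{tr}WR_\pm\le\sqrt{\operatorname{tr}W\,\operatorname{tr}M_\pm}\le\sqrt2\,\beta .\tag{3}$$

*Curvature.* Let $H$ be the positive semidefinite matrix of the quadratic form

$$y\mapsto\sum_\pm\operatorname{tr}\big(M_\pm B(y)R_\pm B(y)\big).$$

For a link $e=\{k,l\}$, each sign contributes to $H_{ee}$ the amount

$$B_{kl}^2(M_{kk}R_{ll}+M_{ll}R_{kk}+2M_{kl}R_{kl})\le B_{kl}^2\big(\sqrt{M_{kk}R_{ll}}+\sqrt{M_{ll}R_{kk}}\big)^2 .$$

Omit rows with $r_k=0$. For each sign, Cauchy–Schwarz gives

$$\Big(\sum_{k,l}|B_{kl}|\sqrt{M_{kk}R_{ll}}\Big)^2\le\Big(\sum_{k,l}\frac{|B_{kl}|M_{kk}}{r_k}\Big)\Big(\sum_{k,l}r_k|B_{kl}|R_{ll}\Big).$$

The first factor is at most $\operatorname{tr}M\le1$. By the choice of $\pi$ and (3), the second is at most $\Lambda\beta^{-2}\operatorname{tr}WR\le\sqrt2\Lambda/\beta$. Therefore

$$\operatorname{tr}H^{1/2}\le\sum_e\sqrt{H_{ee}}\le3\sqrt{\Lambda/\beta}=\sqrt\lambda\,D/4 .$$

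So at most $D/4$ eigenvalues of $H$ exceed $\lambda$.

*The walk.* Start at $x=0$, and call a coordinate frozen when it equals $\pm1$. While fewer than $D/2$ coordinates are frozen, choose a unit vector $y\in\mathcal H$ that

- vanishes on the frozen coordinates,
- is orthogonal to $x$, and
- is orthogonal to the eigenvectors of $H$ with eigenvalue above $\lambda$.

These are fewer than $q+D/2+1+D/4\le N$ linear conditions, so $y$ exists. Choose its sign so that $\operatorname{tr}((M_+-M_-)B(y))\le0$.

Let $t_0=\beta/(2\sqrt{K\Lambda})$, and take the largest $t\le t_0$ that keeps $x+ty$ in the cube. Since $\|B(y)\|\le\max_kr_k\le\sqrt\Lambda$, the matrices $Z_\pm=\pm tR_\pm^{1/2}B(y)R_\pm^{1/2}$ have norm at most $1/2$. For such matrices, $(I-Z)^{-1}\preceq I+Z+2Z^2$. Keeping $u$ fixed, we obtain

$$\Phi(x+ty)\le\Phi(x)+2\lambda t^2,\qquad \|x+ty\|^2=\|x\|^2+t^2 .$$

Each step freezes a coordinate or has length $t_0$. The walk therefore ends within $N+N/t_0^2=N+KD^2/16$ steps. At its end, $\Phi(x)\le4\beta+2\lambda N=68\sqrt{\Lambda N}/D$. ∎

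**Theorem 1 (Exact pruning).** Let $B$ be a symmetric $K\times K$ matrix, let $\eta>0$, and let $p$ linear functionals on symmetric matrices be given. There is a symmetric $B'$ such that:

- $B'$ has the diagonal of $B$, and each other entry is a nonnegative multiple of the corresponding entry of $B$;
- the $p$ functionals agree on $B'$ and $B$;
- $\|B'-B\|\le\eta$;
- the number of links of $B'$ is at most

$$\Big(\sqrt{p+K}+510\sqrt{\Lambda(B)}/\eta\Big)^2+3 .$$

In exact arithmetic, $B'$ is found with polynomially many matrix operations, eigendecompositions and scalar convex minimizations.

*Proof.* We may assume $\Lambda=\Lambda(B)>0$. Put $q=p+K$, $a=510\sqrt\Lambda/\eta$ and $D_*=2a\sqrt q+a^2$. Repeat the following round while the current number $N$ of links satisfies $D:=N-q>\max\{D_*,3\}$.

Let $\mathcal H$ consist of the $x$ for which the $p$ functionals vanish on $B(x)$ and $\sum_{l\neq k}x_{\{k,l\}}|B_{kl}|=0$ for every $k$. Take $x$ from Lemma 1. After replacing $x$ by $-x$ if necessary, at least $D/4$ of its coordinates equal $-1$. Replace $B$ by $B+B(x)$.

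A round reverses no sign. It preserves the functionals and every $r_k$, and hence $\Lambda$. It reduces $D$ to at most $3D/4$. The function $g(D)=\sqrt{q+D}/D$ is decreasing and satisfies $g(sD)\le g(D)/\sqrt s$ for $s\ge1$. Summing backward from the last round, the total error is at most

$$68\sqrt\Lambda\,g(D_*)\sum_{i\ge0}(3/4)^{i/2}\le510\sqrt\Lambda/a=\eta .$$

At termination, $N\le q+D_*+3=(\sqrt q+a)^2+3$. ∎

**Proposition 1 (Pruning the projector).** Every $E$ has a $\kappa$-design with at most $CmK/\varepsilon^2$ links. Each link of the coupling (2) has the sign of $\Psi_{kl}$.

*Proof.* Apply Theorem 1 to $\Psi$, for which $\Lambda(\Psi)\le mK$. Take $\eta=\varepsilon$ and preserve the $mK$ entries of $\Psi U$. The result $A$ satisfies $(A-\Psi)U=0$, so

$$(1-\varepsilon)\Psi^\perp\preceq I-A\preceq(1+\varepsilon)\Psi^\perp .$$

Take $L=(I-A)/(1-\varepsilon)$. ∎

### B. Reduction to a Core

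To bring the count down to about $m$ links per action, we attach most actions to a small core.

We use the dual-set lemma of [14]. Suppose $\sum_{k=1}^Ku_ku_k^\top=I_m$ and $\sum_{k=1}^Kv_kv_k^\top=I_\ell$, and let $m<n\le K$. Then there are weights $s_k\ge0$, at most $n$ of them nonzero, with

$$\sum_ks_ku_ku_k^\top\succeq(1-\sqrt{m/n})^2I,\qquad \sum_ks_kv_kv_k^\top\preceq(1+\sqrt{\ell/n})^2I .$$

Let $4m\le n<K$, and take the $v_k$ to be the standard basis of $\mathbb R^K$. Then every $s_k\le4K/n$. Enlarge the support of $s$ to a set of $n$ actions, called the *core*.

Split $U$ into its noncore rows $U_1$ and its core rows $U_2$. Then $U_2^\top U_2\succeq\frac{n}{16K}I$. With $U_2^+$ the pseudoinverse, $T_0=U_1U_2^+$ satisfies

$$T_0U_2=U_1,\qquad \|T_0\|^2\le16K/n,\qquad \|T_0\|_F^2\le16mK/n .\tag{4}$$

**Lemma 2 (Assembly).** Suppose $TU_2=U_1$ and $\|T\|^2\le\tau$, where $\tau\ge1$. If $T$ has $N$ nonzero entries, then $E$ has an $18\tau$-design with at most $N+Cmn$ links.

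*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $U_2$, and put $\Pi^\perp=I-\Pi$ and $M=T^\top T$. Define

$$B_0=M+\Pi^\perp(3\tau I-M)\Pi^\perp .$$

The matrix $B_0-3\tau I=M\Pi+\Pi M\Pi^\perp-3\tau\Pi$ has Frobenius norm at most $5\tau\sqrt m$. Hence $\Lambda(B_0)\le25\tau^2mn$.

Theorem 1 gives a matrix $B$ with at most $Cmn$ links such that $\|B-B_0\|\le\tau$ and $(B-B_0)U_2=0$. Consequently $\tau\Pi^\perp\preceq B-M\preceq4\tau\Pi^\perp$. Set

$$L=\begin{pmatrix}I&-T\\-T^\top&B\end{pmatrix},\qquad z^\top Lz=\|z_1-Tz_2\|^2+z_2^\top(B-M)z_2 .$$

This form is nonnegative, vanishes on $E$, and is at most $6\tau\|z\|^2$. So $L\preceq6\tau\Psi^\perp$. The point $(T\Pi z_2,\Pi z_2)$ lies in $E$, so

$$\|\Psi^\perp z\|^2\le2\|z_1-Tz_2\|^2+(2\tau+1)\|\Pi^\perp z_2\|^2\le3z^\top Lz .$$

Thus $3L$ is the required design. ∎

**Lemma 3 (Sparse attachment).** Some $T$ with $TU_2=U_1$ has at most $m(K-n)+n$ nonzero entries and satisfies $\|T\|\le\|T_0\|_F+1$.

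*Proof.* Write $|T|$ for the entrywise absolute value. Let $J$ be a matrix of the same shape with equal positive entries and $\|J\|=1$. Let $T_*$ minimize $\|\,|T|+J\|$ subject to $TU_2=U_1$, with minimum value $\sigma$. Comparison with $T_0$ gives $\sigma\le\|T_0\|_F+1$.

By Perron's theorem, $\sigma$ is a simple singular value of $Y=|T_*|+J$, with positive left and right unit singular vectors $x,y$. The operator norm is monotone on nonnegative matrices. So for feasible $T$ and $0\le t\le1$,

$$\sigma\le\big\|\,|(1-t)T_*+tT|+J\big\|\le\big\|Y+t(|T|-|T_*|)\big\| .$$

Differentiating at $t=0$ gives $x^\top|T|y\ge x^\top|T_*|y$. The constraint acts on each row separately, so we may vary one row at a time. This yields

$$|T|y\ge|T_*|y\quad\text{entrywise, for every feasible }T.\tag{5}$$

Now consider matrices $T_{kl}=s_{kl}(T_*)_{kl}$ with $s\ge0$ that satisfy $TU_2=U_1$ and $|T|^\top x=|T_*|^\top x$. This is a feasible system of $m(K-n)+n$ linear equations in nonnegative variables. It has a basic solution $T$ with at most that many nonzero entries.

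For this $T$ we have $x^\top|T|y=x^\top|T_*|y$. Since $x>0$, equality holds throughout (5). Hence $x,y$ are positive singular vectors of $|T|+J$ with singular value $\sigma$. Perron's theorem gives $\|\,|T|+J\|=\sigma$, so $\|T\|\le\sigma$. ∎

**Proposition 2 (Near-minimal designs).** For $\kappa\ge2$,

$$w(K,m,\kappa)\le mK+CK\min\{m^2\kappa^{-1},\,m\kappa^{-1/3}\}+Cm^2 .$$

*Proof.* We make two choices of the core size $n$. If a choice has $n\ge K$, Proposition 1 already gives at most $Cmn$ links, which suffices. So assume $n<K$.

First take $n=\max\{4m,\lceil450mK/\kappa\rceil\}$. Lemma 3 and (4) give a matrix $T$ with at most $mK$ nonzero entries and $\|T\|^2\le25mK/n$. Lemma 2 gives a $\kappa$-design with at most $mK+Cmn$ links. This proves the first bound.

If $\kappa>m^3$, the first bound implies the second. If $\kappa<36^3$, the second follows from Proposition 1. In the remaining case put $\delta=\kappa^{-1/3}$ and $n=\max\{4m,\lceil\delta K\rceil\}$. By (4), the matrix

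$$B=\begin{pmatrix}0&T_0\\T_0^\top&0\end{pmatrix}$$

has $\Lambda(B)\le K\|T_0\|_F^2\le16mK/\delta$. Apply Theorem 1 with $\eta=\sqrt\kappa/9$, preserving $T_0U_2$. The resulting block $T$ satisfies

$$\|T\|\le4\kappa^{1/6}+\sqrt\kappa/9\le\sqrt{\kappa/18}.$$

Its number of nonzero entries is at most

$$\big(\sqrt{(m+1)K}+C\delta\sqrt{mK}\big)^2+3\le mK+K+C\delta mK+3 .$$

Here $K\le\delta mK$, because $\kappa\le m^3$. Lemma 2 completes the proof. ∎

### C. Lower Bounds

The first example forces two disjoint sets of links. One keeps the eigenspace exact, and the other supplies the gap.

**Proposition 3 (Threshold).** For $\kappa>1$,

$$w(K,m,\kappa)\ge m(K-m)+\lfloor K/(8\kappa)\rfloor .$$

*Proof.* Put $r=m-1$ and $n=K-r$. Choose $g_1,\dots,g_K\in\mathbb R^r$ such that any $r$ of them are independent. Let $E_s$ be spanned by the indicator of $\{1,\dots,n\}$ and the vectors $(s^kg_k^\top\xi)_{k=1}^K$, $\xi\in\mathbb R^r$.

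As $s\to\infty$, $E_s$ converges to the span $E_\infty$ of that indicator and the last $r$ coordinate vectors. Take $\kappa$-designs $L_s$ for $E_s$ with at most $w=w(K,m,\kappa)$ links. Along a subsequence they have the same links and converge to a $\kappa$-design $L$ for $E_\infty$. Call a link *weak* if its limiting entry is zero, and *strong* otherwise.

*Weak links.* Suppose $r\ge1$, and fix $k\le n$. Since $L_{kk}\ge1-1/n>0$, the largest index $h$ with $L_{kh}\ne0$ satisfies $h\ge k$. Because $L_s$ annihilates $E_s$,

$$\sum_l(L_s)_{kl}\,s^{l-h}g_l=0 .$$

The terms with $l<h$ tend to zero. Hence $g_h$ lies in the span of the $g_l$ with $l>h$ and $l$ linked to $k$. By the choice of the $g_l$, there are at least $r$ such indices. These links are weak, and $k$ is their smaller endpoint. So there are at least $rn$ weak links in total.

*Strong links.* The last $r$ rows of $L$ vanish. Its leading block is a $\kappa$-design for the all-ones vector in $\mathbb R^n$. The graph of this block is connected, so it has $n-1+\sigma$ links for some integer $\sigma\ge0$.

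Take a spanning tree. Let $Z$ consist of a centroid of the tree and one endpoint of each nontree link. Then $|Z|\le\sigma+1$, and deleting $Z$ leaves components of size at most $n/2$.

We claim that $\kappa|Z|\ge3n/16$. This is clear if $|Z|\ge n/4$. Otherwise some union $S$ of components has $n/4\le|S|\le n/2$. Then

$$Q:=\mathbf 1_S^\top L\mathbf 1_S\ge|S|(1-|S|/n)\ge3n/16 .$$

The rows of $L$ sum to zero, and all links leaving $S$ end in $Z$. Therefore

$$Q=-\mathbf 1_S^\top L\mathbf 1_Z\le\sqrt{Q\,\kappa|Z|},$$

which proves the claim.

Since $n\ge3K/4$, we get $\sigma+1>K/(8\kappa)$. Finally, $w\ge rn+n-1+\sigma\ge m(K-m)+\sigma$. ∎

The second example replicates a flat orthogonal matrix, in the spirit of the lower bound in [10].

**Proposition 4 (Large gaps).** If $\varepsilon\le1/4$, then

$$w(K,m,\kappa)\ge\frac{mK^2}{512(m+\varepsilon^2K)} .$$

*Proof.* Let $O$ be an orthogonal $m\times m$ matrix with entries of modulus at most $\sqrt{2/m}$, such as the discrete Hartley matrix. Put $n=\lfloor K/(2m)\rfloor$ and

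$$E=\{(\xi\otimes\mathbf 1_n,\ O\xi\otimes\mathbf 1_n,\ 0):\xi\in\mathbb R^m\}.$$

Consider the block $\Psi_{12}$ between the first two groups of coordinates. It has $m$ nonzero singular values, all equal to $1/2$. Its entries have modulus at most $1/(n\sqrt{2m})$.

For any coupling (2) with $w$ links,

$$\frac m8\le\frac m4-\frac{\varepsilon m}2\le\langle A_{12},\Psi_{12}\rangle\le\frac{\sqrt w\,\|A\|_F}{n\sqrt{2m}} .$$

Now use $\|A\|_F^2\le m+\varepsilon^2K$ and $mn\ge K/4$. ∎

### D. The Wiring Cost

**Theorem 2 (Wiring cost).** Let $1\le m\le K/4$, $\kappa>1$ and $\varepsilon=(\kappa-1)/(\kappa+1)$. Then

$$c\min\Big\{K^2,\frac{mK}{\varepsilon^2}\Big\}\le w(K,m,\kappa)\le C\min\Big\{K^2,\frac{mK}{\varepsilon^2}\Big\}.$$

If $\kappa\ge2$, then also

$$\Big\lfloor\frac K{8\kappa}\Big\rfloor-m^2\ \le\ w(K,m,\kappa)-mK\ \le\ CK\min\Big\{\frac{m^2}{\kappa},\frac m{\kappa^{1/3}}\Big\}+Cm^2 .$$

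*Proof.* The first upper bound follows from Proposition 1 and the dense design $\Psi^\perp$. The first lower bound follows from Proposition 4 when $\varepsilon\le1/4$, and from Proposition 3 otherwise. The second display combines Propositions 2 and 3. ∎

In particular, for $0<\delta\le1$, a budget of $(1+\delta)mK+Cm^2$ links gives every subspace a relative gap of at least $c\delta^3$. For fixed $m$ and $K\to\infty$, the best gap that $(m+\delta)K$ links can guarantee is of order $\delta$.

## IV. Graph and Locality Constraints

### A. A Prescribed Graph

Let $G$ be a graph of permitted links, some of which may have prescribed signs. Suppose that $E$ has a $\kappa$-design respecting $G$, and let $w_G$ be the least number of links of such a design. Define

$$\Lambda_G=\min\{\Lambda(L):\ \Psi^\perp\preceq L\preceq\kappa\Psi^\perp,\ L\text{ respects }G\}.\tag{6}$$

This is a convex program.

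**Theorem 3 (Convex design).** Suppose $(\kappa-1)^2\ge\max_k\Psi_{kk}$, which always holds for $\kappa\ge2$. Let $0<\theta\le1$. Pruning and rescaling any solution of (6) yields a $\kappa'$-design respecting $G$, with $\kappa'-1\le(1+\theta)(\kappa-1)$ and at most

$$C\big(mK+\kappa^2\theta^{-2}w_G\big)$$

links. For almost every $E$, the term $mK$ can be omitted, for all $G$ simultaneously.

*Proof.* Write a sparsest design as $I-\Psi+R$, where $\|R\|\le\kappa-1$. The off-diagonal part of its row $k$ has norm at most $\sqrt{\Psi_{kk}}+\kappa-1\le2(\kappa-1)$. Cauchy–Schwarz in each row gives

$$\Lambda_G\le8(\kappa-1)^2w_G .$$

Apply Theorem 1 to a solution $L$ of (6), preserving $LU=0$, with $\eta=\theta(\kappa-1)/(6\kappa)$. The result respects $G$ and has the stated number of links. After division by $1-\eta$, it is a $\kappa'$-design with

$$\kappa'-1=\frac{\kappa-1+2\eta}{1-\eta}\le(1+\theta)(\kappa-1).$$

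For the last assertion, we show that almost every $E$ needs at least $mK/4$ links. Matrices with a given set of $w$ links and an $m$-dimensional kernel form a semialgebraic set of dimension at most $w+K$. Their kernels form a null subset of the Grassmannian unless $w+K\ge m(K-m)$. There are finitely many sets of links. So almost every $E$ needs at least $m(K-m)-K$ links, which is at least $mK/4$ for $m\ge2$. For $m=1$, a spanning vector with no zero entry forces a connected graph, and hence at least $K-1$ links. ∎

### B. A Prescribed Architecture

Suppose the hardware consists of $n$ sites joined by a graph, and the designer chooses which actions occupy each site. Links are permitted within a site and between adjacent sites.

**Theorem 4 (Local realization).** Suppose $\Psi_{kk}\le\rho m/K$ for all $k$, and $2\le n\le K/(5000\rho m)$. Suppose the site graph supports a $\kappa_0$-design $L_0$ for the all-ones vector in $\mathbb R^n$. Then the actions can be placed, at most $3K/n$ per site, so that $E$ has a $12\kappa_0$-design using only permitted links.

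*Proof.* We use the following form [16] of the Kadison–Singer theorem [15]. For any finite family of vectors $v_k$, there are signs such that

$$\Big\|\sum_k\pm v_kv_k^\top\Big\|\le4\Big\|\sum_k\|v_k\|^2v_kv_k^\top\Big\|^{1/2}.$$

Take $v_k=(u_k,K^{-1/2})$. Since $\rho\ge1$, we have $\|v_k\|^2\le2\rho m/K$. The matrix $S=\sum_kv_kv_k^\top$ has diagonal blocks $I_m$ and $1$, so $\|S\|\le2$.

Split the actions repeatedly according to these signs, as in [17]. Let $S_P$ be the sum over a part $P$. Let $d_j$ be the largest value of $\|2^jS_P-S\|$ at depth $j$. Then $d_0=0$, and while $d_j\le1$,

$$d_{j+1}\le d_j+4\sqrt{6\rho m2^j/K}.$$

At the depth $j$ with $n\le2^j<2n$, this gives $d_j\le34\sqrt{\rho mn/K}\le1/2$. Assign one or two parts to each site. Site $a$ then holds at most $3K/n$ actions, and its rows $U_a$ satisfy

$$\frac1{4n}I\preceq U_a^\top U_a\preceq\frac3nI .$$

For $z\in\mathbb R^K$ put $\xi_a=U_a^+z_a$, and define $L$ by

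$$z^\top Lz=\sum_a\|z_a-U_a\xi_a\|^2+\frac3n\sum_{a,a'}(L_0)_{aa'}\,\xi_a^\top\xi_{a'} .$$

This uses only permitted links. By orthogonality,

$$\|\Psi^\perp z\|^2=\sum_a\|z_a-U_a\xi_a\|^2+\min_\xi\sum_a\|U_a(\xi_a-\xi)\|^2 .$$

Let $V=\min_\xi\sum_a\|\xi_a-\xi\|^2$. The last term of $z^\top Lz$ lies in $[3V/n,\,3\kappa_0V/n]$. The last term of $\|\Psi^\perp z\|^2$ lies in $[V/(4n),\,3V/n]$. Hence $\Psi^\perp\preceq L\preceq12\kappa_0\Psi^\perp$. ∎

**Corollary 1 (Degree bound).** Every $E$ has a $C$-design in which action $k$ has at most $C(m+K\Psi_{kk})$ links.

*Proof.* Replace action $k$ by $n_k=\lfloor K\Psi_{kk}/m\rfloor+1$ copies, giving $K'\le2K$ copies in total. Let $J$ be the isometry that assigns $z_k/\sqrt{n_k}$ to each copy of $k$. The subspace $JE$ satisfies the hypothesis of Theorem 4 with $\rho=2$.

Put $n=\lfloor K'/(10^4m)\rfloor$. If $n<2$, the dense design suffices. Otherwise take a bounded-degree expander on $n$ sites [5]. Theorem 4 gives a $C$-design $L'$ for $JE$ with at most $Cm$ links per copy. Then $J^\top L'J$ is the required design. ∎

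## V. Realization of Best Response

**Proposition 5 (Projected utility and decision rate).** Let $A$ be the coupling (2) of a $\kappa$-design. Let $0<\theta\le1$, $\nu=\theta/(\kappa+1)$, $\alpha=1-\nu$ and $\|b\|^2\le\theta\nu^3$. Then every solution of (1) converges at exponential rate $\nu/\tau_z$ to a unique equilibrium $z^\star$, and

$$\|\nu z^\star-\Psi b\|\le\theta\|b\| .$$

The action selected at $z^\star$ has projected utility within $2\theta\|b\|$ of the maximum.

*Proof.* Since $\|A\|=1$, the map $z\mapsto\tanh(\alpha Az+b)$ is an $\alpha$-contraction. This gives existence, uniqueness and the rate.

Put $x=\alpha Az^\star+b$. From $\|z^\star\|\le\|x\|$ we get $\|x\|\le\|b\|/\nu$. The remainder $e=\tanh x-x$ satisfies $\|e\|\le\|x\|^3/3\le\theta\|b\|/3$, and

$$\nu z^\star=\nu(I-\alpha A)^{-1}(b+e).$$

The operator $\nu(I-\alpha A)^{-1}$ is the identity on $E$. On $E^\perp$ its norm is at most $\nu/(1-\varepsilon)=\theta/2$. The estimate follows. Comparing two coordinates gives the last claim. ∎

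A finite game has finitely many evidence vectors, and scaling them by a positive constant does not change best responses. So for small enough $\theta$ and evidence scale, every settled decision is an exact projected best response.

*The coverage game.* For the ring in [1], $E$ is the first Fourier plane and $\Psi_{kk}=2/K$. Consider a circulant coupling with profile $\varphi$ of range $r$. The eigenvalues of the first and constant modes differ by

$$\sum_{0<|j|\le r}\varphi(j)\big(\cos(2\pi j/K)-1\big).$$

Each $|\varphi(j)|$ in this sum is at most the width of the spectrum, so the relative gap is $O(r^3/K^2)$. Corollary 1 realizes the same utility with a bounded number of links per sector and a gap independent of $K$.

*Formations.* Take $K\ge4(d+1)$ points that affinely span $\mathbb R^d$, and let $E$ consist of the affine functions on them. A design is then a positive semidefinite stress matrix of maximal rank, as used in affine formation control [18]. For $0<\delta\le1$, Theorem 2 supplies one with $(d+1+\delta)K+O(d^2)$ edges and condition number $O(d^2/\delta)$ on $E^\perp$, whatever the positions of the points.

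## VI. Conclusion

Every decisive subspace of dimension $m\ll K$ can be realized exactly with slightly more than $m$ links per action and a spectral gap independent of $K$. The coefficient $m$ cannot be lowered. Large gaps cost $m$ times the number of links of an optimal expander, up to constants and the dense limit.

Three questions remain. The surplus in Theorem 2 is sharp in $\kappa$ for fixed $m$, but its dependence on $m$ is open. The approximation factor in Theorem 3 grows as the gap shrinks. Finally, Proposition 5 concerns the regime below onset, and commitment and hysteresis in these sparse networks remain to be analyzed.
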